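\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\tD}{\mathsf{D}}

\begin{document}

\title{\Large Random instances of the stable roommates problem\\ with reciprocal preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ be even, and let each pair of $n$ participants rate each other by two scores. The score pairs are drawn independently from a symmetric joint distribution $\mu$ with continuous marginals. We prove that for large $n$ a stable matching exists with probability at least $n^{-1/2}(\log n)^{-O(1)}$, uniformly in $\mu$, and that the exponent $1/2$ is optimal for this class.
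\end{abstract}

\section{Introduction}

In the stable roommates problem \cite{gs,gi}, an even number $n$ of participants have to be split into pairs. Everybody has a strict ranking of the others. Two participants block a matching if each likes the other better than the assigned partner, and a matching that nobody blocks is stable. An instance is solvable if it has a stable matching. Some instances do not, and one would like to know how common they are.

The classical form of this question concerns the probability $p_n$ that an instance with independent, uniformly random rankings is solvable. Pittel \cite{pittel} proved $p_n=\Omega(n^{-1/2})$ by the second moment method. Mertens conjectured from simulations that $p_n=\Theta(n^{-1/4})$ \cite{m05}. He also expressed $p_n$ as an alternating sum of integrals and evaluated it for $n\le12$ \cite{m15}. Chin and Michelen \cite{cm} recently proved $p_n\le n^{-1/17}$ for large $n$.

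The integrals in these papers are obtained by letting participant $i$ give a random score $X_{ij}$ to participant $j$. They can be evaluated because $X_{ij}$ and $X_{ji}$ are independent, so that the probability that a pair blocks is a product. But how much $i$ likes $j$ usually says something about how much $j$ likes $i$, and experiments show that solvability is sensitive to the way the rankings are generated \cite{gm}. How rare can stable matchings become if this independence is dropped?

A \emph{pair law} is a probability measure $\mu$ on $\mathbb{R}^2$ that is invariant under exchange of the coordinates and whose marginals have no atoms. Draw the pairs $(X_{ij},X_{ji})$, $i<j$, independently from $\mu$, and let $i$ prefer $j$ to $k$ if $X_{ij}>X_{ik}$. We write $p_n(\mu)$ for the probability that this instance is solvable. Each single ranking is still uniformly random, but the rankings are no longer independent. Here are three examples, with independent random variables $W_{ij}=W_{ji}$, $U_{ij}$ and $U_{ji}$:
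\[
\text{(A)}\ \ X_{ji}=X_{ij},\qquad
\text{(B)}\ \ X_{ji}=-X_{ij},\qquad
\text{(C)}\ \ X_{ij}=W_{ij}+U_{ij}.
\]
In (A) the pairs are globally ranked, and the greedy matching is always stable \cite{almo}. In (B) the interests of any two participants are opposed. In (C) each pair has a common value, to which both members add their own taste. Our main result covers all pair laws at once, including those that depend on $n$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa$ and $n_0$ such that, for every even $n\ge n_0$ and every pair law $\mu$,
\[
p_n(\mu)\ \ge\ \frac{1}{\sqrt n\,(\log n)^{\kappa}}\,.
\]
\end{theorem}

So Pittel's bound, weakened by a logarithmic factor, survives any dependence within the pairs. For independent scores his exponent is believed to be too large. For pair laws it is the right one.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a pair law $\mu$ of the form {\rm(C)}, independent of $n$, such that $p_n(\mu)\le n^{-1/2+\varepsilon}$ for all sufficiently large even $n$.
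\end{theorem}

Together, the theorems say that for even $n$
\[
\inf_\mu p_n(\mu)=n^{-1/2+o(1)}.
\]
In particular, a decay like $n^{-1/4}$ is not universal. Adding a common value to independent scores can push $p_n(\mu)$ far below that rate, although common values alone guarantee a solution.

Theorem~\ref{thm:lower} also applies if each pair is acceptable independently with an arbitrary probability, and participants may stay single. Move all scores into $[1,2]$ and give each unacceptable pair a common uniform score in $[0,1]$. A stable matching of this complete instance restricts to a stable matching of the original one.

As in \cite{m15}, we sum over matchings and correct for instances with several solutions. We do so with positive weights instead of signs. As in \cite{cm}, we then condition on one stable matching and count the cycles that lead away from it. This count is governed by a one-dimensional Markov chain. The chain cannot be solved for general $\mu$, but the one quantity that we need from it enters twice, with opposite signs, and drops out.

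\section{Rotations}\label{sec:rot}

In this section the instance is fixed and all its scores are distinct. For a matching $M$ let $\Sigma(M)$ be the set of the $n$ scores $X_{iM(i)}$. We call $M$ \emph{admissible} if it is stable and all these scores exceed $2$. The number $2$ refers to a scale that will be chosen in Section~\ref{sec:formula}. For admissible $M$, let $R(M)$ be the number of distinct values taken by
\[
\min\big(\Sigma(M)\,\triangle\,\Sigma(M')\big)
\]
as $M'$ runs over the other admissible matchings. The following is an instance of Kraft's equality for binary trees.

\begin{proposition}\label{prop:kraft}
If there is an admissible matching, then $\sum_M2^{-R(M)}=1$, where the sum is over all admissible matchings.
\end{proposition}
\begin{proof}
Take all admissible matchings as candidates and go through the scores in increasing order. Whenever a score belongs to some but not all remaining candidates, let a fair coin decide which of the two groups is kept. Exactly one matching is left in the end, and $M$ has to win $R(M)$ tosses to be that one.
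\end{proof}

We bound $R(M)$ with the help of rotations \cite{irving,gi}. Fix an admissible $M$ and put $v_i=X_{iM(i)}$. Let each participant appear twice, as a proposer (he) and as a receiver (she). In a \emph{state}, each receiver holds one proposer, and each proposer is held once. Let $u_i$ be the score that proposer $i$ gives to the receiver who holds him, and let $w_j$ be the score that receiver $j$ gives to the proposer she holds. In the initial state $j$ holds $M(j)$, so that $u=w=v$.

Now fix a \emph{level} $t\ge2$. Receiver $j$ is \emph{frozen} if $v_j\le t$. The \emph{next choice} of proposer $i$, if it exists, is his favorite among the receivers $j\ne i$ with
\[
t<X_{ij}<u_i\quad\text{and}\quad X_{ji}>w_j\,.
\]
Draw an arrow from each receiver to the next choice of the proposer she holds. A \emph{rotation} is a cycle of arrows through unfrozen receivers. We eliminate it by moving each of its proposers to his next choice. Eliminations decrease $u$, increase $w$, and preserve the property
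\begin{equation}\label{eq:inv}
\text{there are no $i\neq j$ with $X_{ij}>u_i$ and $X_{ji}>w_j$.}
\end{equation}

An elimination affects only arrows that start or end on the rotation. Hence different rotations of a state can be eliminated in either order with the same result. Since the process terminates, all maximal sequences of eliminations lead from the initial state to the same final state $\pi_t$. A rotation at level $t$ is also one at every lower level, so $\pi_{t'}$ for $t'<t$ arises from $\pi_t$ by further eliminations. Call $x>2$ a \emph{jump} if $\pi_t\neq\pi_x$ for $t$ just below $x$, and let $J$ be the number of jumps. Every jump is one of the scores.

\begin{lemma}\label{lem:jumps}
$R(M)\le J$.
\end{lemma}
\begin{proof}
Let $M'\ne M$ be admissible with scores $v'_i$, let $x=\min(\Sigma(M)\triangle\Sigma(M'))$ and $2\le t<x$. In the state $\pi_t$, put
\[
G=\{j:w_j<v'_j\},\qquad L=\{i:u_i>v'_i\}.
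\]
For $j\in G$ we have $v_j<v'_j$, hence $v_j\ge x$, and $j$ is unfrozen. Similarly $v'_i\ge x>t$ for $i\in L$.

By \eqref{eq:inv}, $M'$ maps $G$ into $L$. By the stability of $M'$, each proposer in $L$ is held by a receiver in $G$. Both maps are injective, so both are bijective. Thus each $j\in G$ holds some $i\in L$, and $M'(i)\in G$ is a candidate for his next choice. This next choice $k$ is either $M'(i)$ or has $X_{ik}>v'_i$. In the second case the stability of $M'$ gives $v'_k>X_{ki}>w_k$. So every receiver in $G$ has an arrow into $G$. As $\pi_t$ has no rotation, $G$ and $L$ are empty.

If $x=v_j$ for some $j$, then $w_j\ge v'_j>v_j$ in $\pi_t$, whereas $j$ is frozen at level $x$. Otherwise $x=v'_i<v_i$ for some $i$, and then $u_i\le x$ in $\pi_t$, whereas $u_i>x$ in $\pi_x$. In both cases $x$ is a jump.
\end{proof}

To see when a jump is possible, we classify the receivers $a$ with $v_a\ge t$. Follow the arrows of $\pi_t$ from $a$ until we step on a frozen receiver or stand at a receiver without an arrow. This is the \emph{path} of $a$. Its \emph{last proposer} $i$ is the one who defines the last arrow in the first case, and the one who lacks a next choice in the second. We say that $a$ has type
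\begin{itemize}
\item[$\tF$] if the path steps on a frozen receiver $k$ and $X_{ki}>t$,
\item[$\tE$] if $i$ has no next choice and $v_i>t$,
\item[$\tD$] in all other cases.
\end{itemize}
A receiver of type $\tF$ or $\tE$ who does not herself hold the last proposer has, in addition, type $\tF^*$ or $\tE^*$.

The path of $a$ can be found without computing $\pi_t$, much as in Wilson's cycle popping \cite{wilson}. Start in the initial state and follow the arrows from $a$, with the same stopping rule. Whenever a rotation is closed, eliminate it and resume at the receiver visited just before the rotation was entered, or at $a$ if the rotation contains $a$. We call this the \emph{walk} from $a$. When it stops, no rotation can ever meet what remains of it, so what remains is the path of $a$.

\section{A Formula for $p_n(\mu)$}\label{sec:formula}

An increasing transformation of the scores does not change $p_n(\mu)$, so we may assume that $\mu$ lives on $[0,1]^2$. Solvability depends only on comparisons of independent scores $X_{ij}$ and $X_{ik}$, which are almost surely different. Hence $p_n$ is continuous under weak convergence of pair laws, and it suffices to prove Theorem~\ref{thm:lower} when $\mu$ has a continuous positive density. In Sections~\ref{sec:formula}--\ref{sec:eval}, $n$ is large and all implied constants are absolute. Put
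\[
N=n+2,\qquad I=[2,N],\qquad T=\log(N/2).
\]

\begin{lemma}\label{lem:normal}
After an increasing transformation of the scores, $\mu$ has a density on $[0,N]^2$ which on $I^2$ equals $s(v,w)/(vw)$. Here $s$ is continuous and symmetric, and $\int_Is(v,w)\,dw=1$ for all $v\in I$.
\end{lemma}
\begin{proof}
Let $c$ be the density of $\mu$. For continuous $\psi:[0,1]\to I$, let $\tau$ be the smallest number in $[0,1]$ with $\int_\tau^1\!\int_\tau^1c(z,y)\psi(y)\,dy\,dz\le T$. It depends continuously on $\psi$ because $c>0$. Define
\[
(\Phi\psi)(x)=N\exp\Big(-\int_{\max(x,\tau)}^1\int_\tau^1c(z,y)\psi(y)\,dy\,dz\Big).
\]
The map $\Phi$ is continuous in the uniform norm, and its images are uniformly Lipschitz functions with values in $I$. By Schauder's theorem it has a fixed point $\psi$. On $[\tau,1]$,
\[
\psi'(x)=\psi(x)\int_\tau^1c(x,y)\psi(y)\,dy>0 .
\]
So $\psi$ transforms $\mu$ on $[\tau,1]^2$ into the stated form on $[\psi(\tau),N]^2$, with
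\[
s(\psi(x),\psi(y))=\frac{\psi(x)\psi(y)\,c(x,y)}{\psi'(x)\psi'(y)}\,.
\]
By the Cauchy--Schwarz inequality this part of $\mu$ has mass at most $\int_2^\infty v^{-2}dv=1/2$. Hence $\tau>0$, and therefore $\psi(\tau)=Ne^{-T}=2$. Finally map $[0,\tau]$ linearly onto $[0,2]$.
\end{proof}

We use this scale from now on. Two participants who give scores $v,w\in I$ to their partners block with probability $C(v,w)=\mu((v,N]\times(w,N])$. Lemma~\ref{lem:normal} implies
\begin{equation}\label{eq:C}
C(v,w)\le(vw)^{-1/2}\le\tfrac12,\qquad C(v,w)\le T/v .
\end{equation}

The \emph{planted instance} is defined as follows. Let $M=(1,2)(3,4)\cdots(n-1,n)$. Draw the score pairs $(v_1,v_2),(v_3,v_4),\ldots$ of $M$ independently with density $s/n$. Given $v=(v_1,\ldots,v_n)$, draw each other pair independently from $\mu$, conditioned not to block $M$. Until the end of Section~\ref{sec:eval}, $\PP$ and $\E$ refer to this instance. Each $v_i$ is uniform on $I$, so
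\[
\nu(y)=\#\{j:v_j\le y\}
\]
has mean $y-2$. Put $\omega(v)=\E[2^{-R(M)}\mid v]$. Proposition~\ref{prop:kraft} and the symmetry among the $(n-1)!!$ matchings give
\begin{equation}\label{eq:formula}
p_n(\mu)\ \ge\ (n-1)!!\;n^{n/2}\;\E\Big[\omega(v)\prod_i\frac1{v_i}\prod_{\{i,j\}\notin M}\big(1-C(v_i,v_j)\big)\Big].
\end{equation}
In fact the right hand side is exactly the probability that an admissible matching exists.

Next we define the Markov chain. Given $Z_{k-1}\in I$, draw $Y_k$ with density $s(Z_{k-1},\cdot)$, and then draw $Z_k$ uniformly from $[0,Y_k]$. The chain stops once $Z_k<2$. We write $P_t$ and $E_t$ for the chain with $Z_0=t$, and we put
\[
\Delta=\int_IP_t(Z_1\ge2,\ Z_2\le t)\,\frac{dt}{t}\ \le\ T .
\]

\begin{proposition}\label{prop:jensen}
$\log p_n(\mu)\ge\E\log\omega(v)-\Delta/2-O(1)$.
\end{proposition}
\begin{proof}
Apply Jensen's inequality to \eqref{eq:formula}. We have
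\[
\log\big((n-1)!!\,n^{n/2}\big)=n\log n-\frac n2+O(1),\qquad
\E\sum_i\log v_i=n\log n-n+2T+O(1).
\]
For each of the $n(n-2)/2$ pairs outside $M$, the scores $v_i$ and $v_j$ are independent. By \eqref{eq:C}, $-\log(1-C)\le C+C^2/2+C^3$ and $\int_{I^2}C^3\le2$. Moreover,
\begin{align*}
\int_{I^2}C&=\int_{I^2}s(v,w)\Big(1-\frac2v\Big)\Big(1-\frac2w\Big)\,dv\,dw=n-4T+O(1),\\
\int_{I^2}C^2&\le\int_{I^4}\frac{s(v,w)\,s(w',v')}{\max(v,v')\max(w,w')}\,dv\,dw\,dw'dv'=2\Delta .
\end{align*}
For the last equality, restrict to $w'<w$ by symmetry and read $(v,w,w',v')$ as $(Z_0,Y_1,Z_1,Y_2)$. So the expected logarithm of the last product in \eqref{eq:formula} is at least $-n/2+2T-\Delta/2-O(1)$. Adding the contributions gives the claim.
\end{proof}

It remains to show that $\E\log\omega(v)\ge-(T-\Delta)/2-O(\log T)$.

\section{The Rate of Jumps}

We now lower the level from $N$ to $2$ and bound the total rate of jumps by
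\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda={}&\sum_a\frac{\mathbf 1[a\text{ has type $\tF^*$ at level }v_a]}{\nu(v_a)}\\
&+\int_2^N\frac{dt}{t-1}\int_t^N\frac{s(t,y)}{y}\,
\#\{j:t<v_j\le y,\ j\text{ has type $\tE^*$ at level }t\}\,dy .
\end{aligned}
\end{equation}
The first term expresses that a chain of rejections is no more likely to return to its origin than to end at a given receiver who is easier to please. Comparisons of this kind are familiar from the marriage problem \cite{im,akl}.

\begin{proposition}\label{prop:rate}
$\E[2^{-J}e^{\Lambda/2}\mid v]\ge1/2$.
\end{proposition}
\begin{proof}
Fix $v$, so that the pairs outside $M$ are independent. Let $\mathcal F_t$ record the following.
\begin{enumerate}
\item For each pair $\{i,j\}\notin M$ with $v_i,v_j>t$: whether both of its scores exceed $t$, and if so their values.
\item For each $i$ with $v_i>t$: whether there is a frozen $k$ with $X_{ik}>t$ and $X_{ki}>v_k$, and if so the values $(X_{ik},X_{ki})$ for his favorite such $k$, but not her name.
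\end{enumerate}
This information grows as $t$ decreases. By \eqref{eq:inv}, the receiver in item 2 is the only frozen one who can be the next choice of $i$. So $\mathcal F_t$ determines $\pi_t$ and all types at level $t$. A jump at $t$ needs a rotation in the state $\pi_t$ at the levels just below $t$. This can happen in two ways.

First, a receiver $a$ thaws at $t=v_a$, and her path ends at $a$ herself. Then $a$ has type $\tF^*$. Given that she has this type, her last proposer $i$ is held by an unfrozen receiver, so $M(i)$ is unfrozen. Let $(z,y)$ be the values recorded for $i$ in item 2. Since $y>t$, each of the $\nu(t)$ frozen receivers $k$ can be his next choice, with conditional probability proportional to $1/(1-C(z,v_k))$. This weight is smallest for $k=a$. So the conditional probability $q_a$ of a jump at $v_a$ is at most the corresponding term of \eqref{eq:Lambda}.

Second, a proposer $i$ with $v_i>t$ and without a next choice acquires one at $t=X_{ij}$. This closes a rotation only if $j$ is unfrozen and has type $\tE^*$ with last proposer $i$. Thus $j$ determines $i$. Unless the scores of $\{i,j\}$ are already known, their conditional law is $\mu$ conditioned on the complement of $(t,N]^2$. By \eqref{eq:C}, the rate at which $X_{ij}=t$ and $X_{ji}>v_j$ occurs is at most
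\[
\frac1{1-C(t,t)}\int_{v_j}^N\frac{s(t,y)}{ty}\,dy\le\frac1{t-1}\int_{v_j}^N\frac{s(t,y)}y\,dy .
\]
So the integrated rate $\Lambda^c$ of these jumps is at most the second term of \eqref{eq:Lambda}.

The exponential martingale of the counting process of jumps gives
\[
\E\Big[2^{-J}e^{\Lambda^c/2}\prod_a(1-q_a/2)^{-1}\Bigm|v\Big]=1 .
\]
Now use $-\log(1-q/2)\le q/2+q^2/4$, $\sum_aq_a^2\le\pi^2/6$ and $e^{-\pi^2/24}>1/2$.
\end{proof}

\section{Evaluation of $\Lambda$}\label{sec:eval}

Each of the two terms in \eqref{eq:Lambda} is at most about $T$. We have to show that their sum is at most about $T-\Delta$. Put
\[
\eta=T^{-4},\qquad\delta=T^{-27},\qquad t_0=T^{60}.
\]
As in \cite{kmp}, an event holds \emph{quite surely} if its complement has probability $O(n^{-b})$ for every fixed $b$. All such bounds will be uniform in $\mu$ and in the other parameters. We call $v$ \emph{regular} if $|\nu(y)-y|\le T\sqrt y$ for all $y\in I$. Since $\nu(y)$ is a sum of two binomial variables, Chernoff's bound shows that $v$ is quite surely regular.

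For $v_a>t_0$, let $\Gamma(a)$ be the set of receivers on whom the walk from $a$ steps at level $t_0$. It contains $a$ only if the walk returns to her. For $v_a\le t_0$ put $\Gamma(a)=\emptyset$. The walk from $a$ at a higher level is an initial piece of the walk at level $t_0$. Call $a$ \emph{exceptional} if $\Gamma(a)$ contains $a$ or $M(a)$. Our first lemma says that walks are thin.

\begin{lemma}\label{lem:thin}
Fix a regular $v$, a number $y\ge t_0$ and a set $B$ of at most $4y$ participants. Quite surely, $|\Gamma(a)\cap B|\le\delta y$ for all $a$, and at most $\delta y$ members of $B$ are exceptional.
\end{lemma}
\begin{proof}
Let $W$ consist of the $\rho=\lceil T^{30}\rceil$ participants with the smallest $v_k$. They are frozen at level $t_0$. We run one or several walks at this level and expose scores only when needed. To find next choices of $i$, we move a pointer $z$ from $v_i$ down towards $t_0$ and reveal each pair with $X_{ij}=z$ and $X_{ji}>v_j$. Call this a \emph{contact} with $j$. A walk steps only on contacted receivers, and a contact with $W$ ends it.

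Suppose that the pointer of $i$ is moving. For an unrevealed pair $\{i,j\}\notin M$, the values excluded so far have $\mu$-measure at most $2C(t_0,2)\le1/2$. So contacts with $j$ occur at rate at most $2r(z,v_j)$, where
\[
r(z,x)=\int_x^N\frac{s(z,y')}{zy'}\,dy'.
\]
For $k\in W$ the rate is at least $r(z,v_k)$. Indeed, $k\neq M(i)$ because $i$ is held by an unfrozen receiver. Also the pair $\{i,k\}$ is unrevealed, because the pointer of $k$ never moves and that of $i$ never passes a contact with $W$. Now $r$ decreases in $x$. Hence, for a fixed set $B'$ disjoint from $W$, each new contact with $B'\cup W$ is with $B'$ with conditional probability at most
\begin{equation}\label{eq:contact}
2|B'|/(2|B'|+\rho).
\end{equation}
It follows that one walk makes $\delta y/2$ or more contacts with $B\setminus W$ with probability at most $e^{-T^3/18}$. Since $\rho\le\delta y/4$, this proves the first claim.

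Let $\ell=\lceil T^2\rceil$, and take $\ell$ members of $B$ from different pairs of $M$ that avoid $W$. If all are exceptional, their walks make at least $\ell$ contacts with these $2\ell$ participants and at most $\ell$ contacts with $W$. By \eqref{eq:contact}, this has probability at most $4^\ell(4\ell/\rho)^\ell$. So the probability that at least $h=\lfloor\delta y/4\rfloor$ pairs avoiding $W$ contain an exceptional member of $B$ is at most
\[
\binom{|B|}{\ell}\binom h\ell^{-1}\Big(\frac{16\ell}{\rho}\Big)^\ell=O(1/T)^\ell .
\]
Since $2h+2\rho\le\delta y$, the second claim follows.
\end{proof}

Next we show that the types obey the equations suggested by the Markov chain. For a level $t\in I$ and a function $h$ on $[t,N]$, define on $[t,N]$
\begin{gather*}
\alpha(x)=P_x(Z_1\le t<Y_1)=\int_t^Ns(x,y)\,\frac ty\,dy,\qquad\beta(x)=P_x(Y_1\le t),\\
Kh(x)=E_x[h(Z_1);Z_1>t]=\int_t^N\frac{s(x,y)}{y}\int_t^yh(z)\,dz\,dy .
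\end{gather*}
For $y>t\ge t_0$ and $Q\in\{\tF,\tE,\tD\}$, let $H^Q(y)$ be the fraction of the receivers $j$ with $v_j\le y$ who have type $Q$ at level $t$. Here all frozen receivers are counted as $\tF$. Put
\begin{equation}\label{eq:fg}
f^Q(x)=\mathbf 1_{Q=\tD}\,\beta(x)+\int_t^Ns(x,y)H^Q(y)\,dy,\qquad
g^Q=\mathbf 1_{Q=\tD}\,\beta+\mathbf 1_{Q=\tE}\,\alpha+Kf^Q,
\end{equation}
and $g^{\tF^*}=g^\tF-K\alpha$, $g^{\tE^*}=g^\tE-\alpha$. We add the level as a subscript when necessary. Note that
\[
f^\tF+f^\tE+f^\tD=g^\tF+g^\tE+g^\tD=1 .
\]

The number $g^Q(x)$ is the probability of type $Q$ for an idealized receiver with score $Z_0=x$. Her partner gives her the score $Y_1$ and gives his next choice the score $Z_1$. The next choice gives him the score $Y_2$, and she is uniform among the receivers with $v_j\le Y_2$. For $Q=\tF^*$ we have also replaced $\nu(t)/\nu(Y_2)$ by $t/Y_2$.

\begin{lemma}\label{lem:cavity}
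Fix $t_0\le t<y\le N$, and let $\theta(x)=t$ for all $x$, or $\theta(x)=x$ for all $x$. Quite surely, for each of the five types $Q$,
\[
\#\{a:t<v_a\le y,\ a\text{ has type $Q$ at level }\theta(v_a)\}=\int_t^yg^Q_{\theta(x)}(x)\,dx+O(\eta y).
\]
\end{lemma}
\begin{proof}
By regularity we may assume $y-t\ge\eta y$. Let $B$ be the set of odd-numbered participants $a$ with $t<v_a\le y$. Quite surely $|B|=(y-t)/2+O(T\sqrt y)$. The even-numbered participants can be treated in the same way, so it suffices to show that the frequency of $Q$ in $B$ is within $O(\eta)$ of
\[
\bar g=\frac1{y-t}\int_t^yg^Q_{\theta(x)}(x)\,dx .
\]
Choose a uniformly random set $A\subset B$ of size $m=\lceil T^{10}\rceil$, and delete $A^+=A\cup M(A)$. A tilde marks the quantities of the reduced instance.

\emph{The deletion changes little.} Suppose that $v$ is regular, that $|B|$ is as above, and that the conclusions of Lemma~\ref{lem:thin} hold for $B\cup M(B)$ and for the sets $\{j:v_j\le y'\}$ with $y'=2^kt_0\le 2N$. All this is quite sure. For such an instance, the following statements hold together with probability $1-o(1)$ over the choice of $A$.
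\begin{enumerate}
\item $\Gamma(a)\cap A^+=\emptyset$ for all $a\in A$.
\item For every $y'\ge t_0$, only $O(\eta y')$ receivers with $v_j\le y'$ have $\Gamma(j)\cap A^+\neq\emptyset$.
\item The frequencies of $Q$ in $A$ and in $B$ differ by at most $\eta$.
\end{enumerate}
Indeed, statement 1 fails with probability $O(m^2\delta/\eta)$. A given $\Gamma(j)$ meets $A^+$ with probability $O(m\delta/\eta)$, so by Markov's inequality at the $O(T)$ values $y'=2^kt_0$, statement 2 fails with probability $O(Tm\delta/\eta^2)$. Statement 3 follows from Chebyshev's inequality.

A walk that avoids $A^+$ is the same in both instances. So statement 2 implies $\tilde H=H+O(\eta)$ and $\tilde g=g+O(\eta)$, uniformly over all levels from $t_0$ on. It also implies the following property of the reduced instance alone:
\begin{equation}\label{eq:red}
\begin{aligned}
|\tilde\nu(y')-y'|&\le3m\sqrt{y'}&&\text{for }y'\in I,\\
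\#\{j:v_j\le y',\ j\in\tilde\Gamma(j)\}&=O(\eta y')&&\text{for }y'\ge t_0 .
\end{aligned}
\end{equation}

\emph{Virtual types.} For $a\in A$, let $i=M(a)$ look for his next choice $j$ among the remaining receivers, in the initial state and at level $\theta(v_a)$. If $j$ exists and is unfrozen, continue with her path in the reduced instance. The type of the resulting path is the \emph{virtual type} of $a$. Call $a$ \emph{spoiled} if $j$ exists and $j\in\tilde\Gamma(j)$. If statement 1 holds and $a$ is not spoiled, her virtual type is her true type. For in that case the true walk from $a$ makes the same first step, and from an unfrozen $j$ it proceeds exactly like the reduced walk from $j$.

\emph{The law of the virtual types.} Now condition only on $B$, $A$ and a reduced instance that satisfies \eqref{eq:red}. The searches of the $m$ proposers are independent. The score $v_a$ is uniform on $(t,y]$, and $v_i$ has density $s(v_a,\cdot)$. As $i$ goes down his list, he finds his next choice $j$ with $(X_{ij},X_{ji})=(z,y')$ at rate
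\[
\frac{s(z,y')}{zy'}\cdot\frac{\mathbf 1[v_j<y']}{1-C(z,v_j)}\,.
\]
In the idealized search, $(z,y')$ occurs at rate $s(z,y')/z$, because a total rate of $1/z$ makes $Z_1$ uniform on $[0,Y_1]$. By \eqref{eq:C} and \eqref{eq:red}, the two searches can be coupled to agree except with probability
\[
O(m)\int_{t_0}^N\!\int_I\frac{s(z,y')}{z}\Big(\frac1{\sqrt{y'}}+\frac T{t_0}\Big)dy'\,dz=O\big(mT/\sqrt{t_0}\big)=o(\eta).
\]
Here we split the integral at $y'=t_0$ and used both marginals of $s$. (For $y'\le t_0$ the name of $j$ is irrelevant.) Hence $a$ has virtual type $Q$ with probability
\[
\frac1{y-t}\int_t^y\tilde g^Q_{\theta(x)}(x)\,dx+O(\eta),
\]
and by \eqref{eq:red} she is spoiled with probability $O(\eta)$. Let $\mathcal B$ be the event that \eqref{eq:red} holds and that one of the two corresponding frequencies in $A$ is further than $\eta$ from its conditional mean. By Hoeffding's inequality, $\PP(\mathcal B)\le4e^{-2T^2}$.

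Finally, suppose that the instance has the quite sure properties listed above, but that the frequency of $Q$ in $B$ differs from $\bar g$ by more than a large constant times $\eta$. Then $\mathcal B$ occurs whenever $A$ satisfies statements 1--3. So such instances have probability at most $2\PP(\mathcal B)$.
\end{proof}

The resulting equations hold only up to errors of order $\eta$, and paths can be much longer than $1/\eta$. So we cannot hope to solve them. Fortunately we need only their alternating part, and this part is insensitive to small errors.

\begin{lemma}\label{lem:aper}
At every level, every bounded measurable $h$ satisfies $\|h\|\le200\,T^2\,\|h+Kh\|$ in the supremum norm.
\end{lemma}
\begin{proof}
Suppose that $\|h\|=1$ and $\|h+Kh\|\le\epsilon=1/(200T^2)$. Extend $h$ by zero to $[0,t)$ and put $G(y)=y^{-1}\int_0^yh$. Then $Kh(x)=\int_Is(x,y)G(y)\,dy$, so $|G|\ge1-\epsilon$ somewhere on $I$.

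Let $|G(y)|\ge1-\zeta$ with $\zeta\le1/4$, say with $G(y)>0$. Since $|h|\le1$, we have $G\ge0$ on $I\cap[\zeta y,3y/2]$. The density $\lambda(y')=y^{-1}\int_t^ys(x,y')\,dx$ has mass at most one and is bounded by $1/y$. So it gives mass $p\le\zeta$ to the points below $\zeta y$. Let $G^*$ be the maximum of $|G|$ on $[3y/2,N]$, or zero if this interval is empty. Then
\[
1-\zeta-\epsilon\ \le\ -\frac1y\int_t^yKh\ =\ -\int_I\lambda G\ \le\ p+(1-p)G^*.
\]
Hence there is a $y'\in[3y/2,N]$ with $|G(y')|\ge1-(\zeta+\epsilon)/(1-\zeta)$.

The sequence $\zeta_0=\epsilon$, $\zeta_{k+1}=(\zeta_k+\epsilon)/(1-\zeta_k)$ satisfies $\zeta_k\le2(k+1)\epsilon$ for $k\le\lceil3T\rceil$, by induction. So the step can be repeated $\lceil 3T\rceil$ times. This contradicts $2(3/2)^{3T}>N$.
\end{proof}

Let $\sigma$ be the first $k\ge1$ with $Z_k\le Z_0$. With $K$, $\alpha$ and $\beta$ taken at level $t$, put
\[
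\alpha_k(t)=K^{k-1}\alpha(t)=P_t(\sigma=k,\,Y_k>t),\qquad
\beta_k(t)=K^{k-1}\beta(t)=P_t(\sigma=k,\,Y_k\le t).
\]
The next lemma is where $\Delta$ appears for the second time.

\begin{lemma}\label{lem:loops}
For $0<\gamma<1$,
\[
\int_I\Big(2\sum_{k=4,6,\ldots}\gamma^k\alpha_k(t)-E_t\gamma^\sigma\Big)\frac{dt}t\ \le\ -\gamma^2\Delta .
\]
\end{lemma}
\begin{proof}
The chain $Z$ has transition density $\phi(x,z)=\int_z^Ns(x,y)\,dy/y$ on $I$, and $P_x(Z_1\le t<Y_1)=t\,\phi(x,t)$. For even $k$, consider the integral over closed loops
\[
\mathcal L_k=\int_{I^k}\phi(z_0,z_1)\phi(z_1,z_2)\cdots\phi(z_{k-1},z_0)\,d^kz .
\]
The part where $z_0$ is the smallest variable equals $\int_I\alpha_k(t)\,dt/t$. By cyclic symmetry it also equals $\mathcal L_k/k$.

Let $\sigma'\ge\sigma$ be the first even $k\ge2$ at which $Z_k$ is defined and $Z_k\le Z_0$, or $\infty$ if there is none. The part of $\mathcal L_k$ where $z_0$ is the smallest variable with an even index equals $\int_IP_t(\sigma'=k,\,Y_k>t)\,dt/t$. It also equals $2\mathcal L_k/k$. Thus
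\[
2\int_I\alpha_k(t)\,\frac{dt}t\le\int_IP_t(\sigma'=k)\,\frac{dt}t\,.
\]
Multiply by $\gamma^k$ and sum over $k=4,6,\ldots$. The claim follows from $\int_IP_t(\sigma'=2)\,dt/t=\Delta$ and $\gamma^{\sigma'}\le\gamma^\sigma$.
\end{proof}

Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_1$ is the contribution of the levels above $t_0$ to both terms of \eqref{eq:Lambda}.

\begin{proposition}\label{prop:Lambda}
Quite surely, $\Lambda_1\le T-\Delta+O(\log T)$.
\end{proposition}
\begin{proof}
Assume that $v$ is regular. Call a level $t\ge t_0$ \emph{good} if the estimate of Lemma~\ref{lem:cavity} with $\theta=t$ holds for all $y$. By regularity it is enough to check integer $y$, so each level is quite surely good. By Fubini's theorem and Markov's inequality, the other levels quite surely have Lebesgue measure at most one. They contribute $O(1)$ to the integrals below.

At a good level,
\[
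H^Q(y)=\mathbf 1_{Q=\tF}\,\frac ty+\frac1y\int_t^yg^Q+O(\eta),
\]
and therefore
\begin{equation}\label{eq:f}
f^Q=\mathbf 1_{Q=\tD}\,\beta+\mathbf 1_{Q=\tF}\,\alpha+Kg^Q+O(\eta).
\end{equation}
The inner integral in \eqref{eq:Lambda} equals $Kg^{\tE^*}(t)+O(\eta)=f^\tE(t)-\alpha_2(t)+O(\eta)$. For the sum in \eqref{eq:Lambda} we use Lemma~\ref{lem:cavity} with $t=t_0$ and $\theta(x)=x$, again for all $y$, and integrate by parts. This costs an error $O(\eta T)$. Quite surely, then,
\begin{equation}\label{eq:L1}
\Lambda_1=\int_{t_0}^N\big(g_t^\tF(t)+f_t^\tE(t)-2\alpha_2(t)\big)\frac{dt}t+O(1).
\end{equation}

Fix a good level and put
\[
d=\tfrac12\big(g^\tF-g^\tE-f^\tF+f^\tE\big),\qquad\chi=\tfrac12\big(g^\tD+f^\tD\big),
\]
so that $g^\tF+f^\tE=1+d-\chi$. By \eqref{eq:fg} and \eqref{eq:f},
\[
d+Kd=-\alpha+O(\eta),\qquad\chi=\beta+K\chi+O(\eta).
\]
Let $\gamma=1-T^{-3}$. The function $d_\gamma=\sum_{k\ge1}(-\gamma)^kK^{k-1}\alpha$ is bounded by one and satisfies $d_\gamma+Kd_\gamma=-\alpha+O(T^{-3})$. So Lemma~\ref{lem:aper} gives $d=d_\gamma+O(1/T)$. Iterating $\chi\ge\gamma\beta+\gamma K\chi-O(\eta)$ gives
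\[
\chi\ge\sum_{k\ge1}\gamma^kK^{k-1}\beta-O(1/T).
\]
Since $E_t\gamma^\sigma=\sum_k\gamma^k(\alpha_k(t)+\beta_k(t))$, the bracket in \eqref{eq:L1} is at most
\[
1+2\sum_{k=4,6,\ldots}\gamma^k\alpha_k(t)-E_t\gamma^\sigma+O(1/T).
\]
This expression is bounded, so extending the integral to all of $I$ costs $O(\log t_0)=O(\log T)$. Now apply Lemma~\ref{lem:loops} and note that $\gamma^2\Delta=\Delta-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Ignoring the types in \eqref{eq:Lambda}, we see that $\Lambda=O(T)$ for regular $v$, and that always
\[
\Lambda_0\le L(v)=\sum_{r\le\nu(t_0)}\frac1r+\int_2^{t_0}\frac{dt}{t-1}\int_t^Ns(t,y)\frac{\nu(y)}y\,dy .
\]
Since $\E\nu(y)\le y$, we have $\E L(v)=O(\log T)$. Let $\Lambda^*=T-\Delta+O(\log T)$ be the deterministic bound in Proposition~\ref{prop:Lambda}. For regular $v$, Proposition~\ref{prop:rate} and Lemma~\ref{lem:jumps} give
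\[
\tfrac12\le e^{(L(v)+\Lambda^*)/2}\,\omega(v)+n^{O(1)}\,\PP(\Lambda_1>\Lambda^*\mid v).
\]
By Markov's inequality, $v$ is quite surely such that the last term is at most $1/4$. For all other $v$, regular or not, we use $\omega(v)\ge2^{-n^2}$. Hence
\[
\E\log\omega(v)\ge-\tfrac12(T-\Delta)-O(\log T).
\]
When we insert this into Proposition~\ref{prop:jensen}, $\Delta$ cancels, and we obtain $\log p_n(\mu)\ge-T/2-O(\log T)$.
\end{proof}

\section{Tiered Preferences}

To prove Theorem~\ref{thm:upper} we sort the pairs into tiers. The market then clears one tier after the other, and each tier is a new opportunity to fail. A single tier is an instance on the random graph $G(m,q)$, in which everybody ranks his neighbors independently and uniformly, and prefers each of them to being single. This model was simulated in \cite{m05}. In a solvable instance on a graph, all stable matchings leave the same participants single \cite[Section~4.5]{gi}. Let $m'$ be their number.

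\begin{lemma}\label{lem:sparse}
For each $0<\varepsilon<1/2$ there is a constant $D\ge1$ with the following property. For every $c_0$ there is an $m_0$ such that, for all $m\ge m_0$ and $q\le c_0/m$,
\[
\E\Big[\Big(\frac{m+1}{m'+1}\Big)^{1/2-\varepsilon};\ \text{solvable}\Big]\le D .
\]
\end{lemma}
\begin{proof}
By compactness it is enough to bound the upper limit as $m\to\infty$ and $mq\to c<\infty$ by a constant that depends only on $\varepsilon$. We have $m'\ge me^{-c}/2$ except with probability $O(1/m)$, by Chebyshev's inequality for the number of isolated vertices. So we may treat the quotient as bounded. This also settles the case $c=0$.

For $c>0$ we use local convergence to the Galton--Watson tree with Poisson($c$) offspring \cite{as}. Given a stable matching and neighbors $i,j$, put $A_{j\to i}=1$ if $j$ has no partner whom he strictly prefers to $i$, and $A_{j\to i}=0$ otherwise. Stability gives
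\[
A_{j\to i}=\prod_{k:\ j\text{ prefers $k$ to }i}(1-A_{k\to j}),
\]
and $j$ is single if and only if all $A_{k\to j}$ vanish. Iterate this recursion from $A^{(0)}=1$. The iterates $A^{(d)}$ are determined locally. They are upper bounds on $A$ for even $d$ and lower bounds for odd $d$. On the tree, $\xi_d=c\,\PP(A^{(d)}=1)$ satisfies
\[
\xi_{d+1}=c\int_0^1e^{-\xi_dx}\,dx .
\]
The even and odd subsequences are monotone. Their positive limits $\xi$ and $\xi'$ obey $\xi\xi'=c(1-e^{-\xi})=c(1-e^{-\xi'})$, so they coincide. Consequently, the probability that the instance is solvable and $m'/m$ differs from $e^{-\xi}$ by more than a fixed amount tends to zero.

Fix an even $d$. Call an oriented odd cycle of the graph \emph{fatal} if each of its vertices $j$ prefers his predecessor to his successor, and if $A^{(d)}_{k\to j}=0$ for every other neighbor $k$ whom he prefers to his successor. Along a fatal cycle the values of $A$ would alternate. So such a cycle excludes a stable matching.

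The numbers of cycles of fixed lengths $k\ge3$ in $G(m,q)$ are asymptotically independent and Poisson with means $c^k/(2k)$ \cite{jlr}. In the limit, their vertices carry independent Galton--Watson trees. Each of the two orientations is then fatal with probability $(\int_0^1xe^{-\xi_dx}dx)^k$. As $d\to\infty$,
\[
c\int_0^1xe^{-\xi_dx}\,dx\ \to\ \lambda=1-\frac{\xi}{e^\xi-1}\,.
\]
Letting first $m$ and then $d$ and the maximal cycle length grow, we get
\[
\limsup\PP(\text{solvable})\le\exp\Big(-\sum_{k=3,5,\ldots}\frac{\lambda^k}k\Big)
=e^\lambda\sqrt{\frac{1-\lambda}{1+\lambda}}\le e\sqrt{1+\xi}\;e^{-\xi/2}.
\]
So the upper limit of the expectation is at most $e\sqrt{1+\xi}\,e^{-\varepsilon\xi}$, which is bounded in $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<\varepsilon<1/2$ and take $D$ from Lemma~\ref{lem:sparse}. Choose $0<u\le1/2$ so small that $3\log(2D)<\varepsilon\log(1/u)$. In example (C), let $U_{ij}$ be uniform on $[0,1]$, and let the tier $W_{ij}\in\{0,1,\ldots\}$ satisfy $\PP(W_{ij}\ge\ell)=u^\ell$. Then
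\[
q_\ell=\PP(W_{ij}=\ell\mid W_{ij}\le\ell)\in[u^\ell/2,\,u^\ell].
\]
Choose $b\ge1$ with $(e/u)e^{-(b-1)/4}\le1/e$. Take $m_0$ from Lemma~\ref{lem:sparse} for $c_0=b/u$, and increase it so that $m_0>b/u$ and $e^{-um}\le1/(m+1)$ for $m\ge m_0$. Let $P_\ell(m)$ be the probability that an instance of even size $m$ is solvable, given that all tiers are at most $\ell$. We claim that
\begin{equation}\label{eq:ind}
P_\ell(m)\le m_0\,(2D)^\ell\,(m+1)^{-1/2+\varepsilon}\qquad\text{for }m\le bu^{-\ell-1}.
\end{equation}

This is trivial for $m<m_0$, and hence for $\ell=0$. Let $\ell\ge1$ and $m\ge m_0$. The pairs in tier $\ell$ form a graph $G(m,q_\ell)$ with $mq_\ell\le c_0$. A stable matching of the whole instance consists of a stable matching of this graph and a stable matching of the $m'$ participants left single by it. No two of these are adjacent in the graph. So, given the graph and its scores, they form a fresh instance with tiers at most $\ell-1$.

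The probability that the graph has an independent set of size $k=\lceil bu^{-\ell}\rceil\ge um$ is at most
\[
(em/k)^ke^{-q_\ell k(k-1)/2}\le e^{-k}\le1/(m+1).
\]
If there is no such set, the induction hypothesis applies to $m'$. With Lemma~\ref{lem:sparse} we obtain
\[
P_\ell(m)\le m_0(2D)^{\ell-1}D\,(m+1)^{-1/2+\varepsilon}+\frac1{m+1}\,,
\]
which proves \eqref{eq:ind}.

Now take $\ell=\lceil3\log n/\log(1/u)\rceil$. Then $n\le bu^{-\ell-1}$, and some pair has a tier above $\ell$ with probability at most $1/n$. By the choice of $u$,
\[
p_n(\mu)\le1/n+P_\ell(n)\le n^{-1/2+2\varepsilon}
\]
for large even $n$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Conclusions and Outlook}

For even $n$ and independent, identically distributed, symmetric score pairs without ties in a list, the smallest possible probability of a solution is $n^{-1/2+o(1)}$. The lower bound needs no evaluation of the stability integrals. It rests on a positive weighting of the stable matchings and on a scale in which the score of a partner is roughly a rank.

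We have not tried to optimize the power of $\log n$, and we do not know whether it is needed at all. A uniformly random permutation of an even number $n$ of elements has no odd cycle with probability $2^{-n}\binom n{n/2}\sim\sqrt{2/(\pi n)}$. Since solvability means that a stable permutation has no odd cycle \cite{tan}, it is tempting to ask whether this number is a lower bound on $p_n(\mu)$ for every pair law and every even $n$.

Our results do not determine the decay of $p_n(\mu)$ for a given law, such as (B), or (C) with Gaussian terms. Nor do they cover odd $n$, or models in which different pairs are dependent because the participants have positions or individual popularities.

\begin{thebibliography}{99}\small
\bibitem{gs} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 69:9--15, 1962.
\bibitem{gi} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
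\bibitem{pittel} B.~Pittel. The ``stable roommates'' problem with random preferences. \emph{Ann. Probab.}, 21:1441--1477, 1993.
\bibitem{m05} S.~Mertens. Random stable matchings. \emph{J. Stat. Mech.}, P10008, 2005.
\bibitem{m15} S.~Mertens. Small random instances of the stable roommates problem. arXiv:1502.06635, 2015.
\bibitem{cm} B.~Chin and M.~Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.
\bibitem{gm} F.~Glitzner and D.~Manlove. Perspectives on unsolvability in the roommates problem. arXiv:2505.06717, 2025.
\bibitem{almo} D.~J. Abraham, A.~Levavi, D.~F. Manlove, and G.~O'Malley. The stable roommates problem with globally ranked pairs. \emph{Internet Math.}, 5:493--515, 2008.
\bibitem{irving} R.~W. Irving. An efficient algorithm for the ``stable roommates'' problem. \emph{J. Algorithms}, 6:577--595, 1985.
\bibitem{wilson} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{Proc. 28th STOC}, pages 296--303, 1996.
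\bibitem{im} N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability. In \emph{Proc. 16th SODA}, pages 53--62, 2005.
\bibitem{akl} I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets: the stark effect of competition. \emph{J. Polit. Econ.}, 125:69--98, 2017.
\bibitem{kmp} D.~E. Knuth, R.~Motwani, and B.~Pittel. Stable husbands. \emph{Random Structures Algorithms}, 1:1--14, 1990.
\bibitem{as} D.~Aldous and J.~M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, pages 1--72. Springer, 2004.
\bibitem{jlr} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{tan} J.~J.~M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. \emph{J. Algorithms}, 12:154--178, 1991.
\end{thebibliography}

\end{document}
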